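# Finitely determined functions and complete Erdős spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a real Banach space $E$ with a Schauder basis, we prove that an arbitrary real function is finitely determined if and only if it is continuous for an explicit complete metric, and we find all the topological types of this metric. It follows that the Banach algebra $FD_b(E)$ of bounded finitely determined functions is isometrically isomorphic to exactly one of three algebras: those given by the usual bases of $c_0$ and $\ell_2$ and by the Haar basis of $L_1$. Conversely, a total biorthogonal system in a Banach space produces one of these algebras only if it is a Schauder basis.

**Keywords:** finitely determined function, Schauder basis, automatic continuity, complete Erdős space.

**MSC:** 46B15, 46E25, 54F65.

**Contents.** 1. Introduction. 2. Finite determination and continuity. 3. The three topological types. 4. Application to the algebras $FD_b(E)$. 5. Examples.

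## 1. Introduction

Let $E$ be a real Banach space with an infinite biorthogonal system $(e_n,e_n^*)_{n\ge1}$. The system is *total* if the functionals $e_n^*$ separate points. Put
$$P_nx=\sum_{j\le n}e_j^*(x)e_j,\qquad R_n=I-P_n\qquad(n\ge0).$$

**Definition 1** ([2]). A function $f:E\to\mathbb R$ is *finitely determined* if $f(a+P_n(x-a))\to f(x)$ for all $a,x\in E$. Equivalently,
$$f(x+R_nu)\longrightarrow f(x)\qquad\text{for all }x,u\in E.\tag{1}$$
The bounded finitely determined functions form a Banach algebra $FD_b(E)$ under the supremum norm.

Bachir, Fabre and Tapia-García [2] introduced this notion to reduce convex minimization to finite dimensions. For a Schauder basis, they proved that a convex function is finitely determined exactly when it is continuous, whereas the continuous functions are nowhere dense in $FD_b(E)$. They also showed that the first property characterizes Schauder bases among fundamental systems. Their results raise two questions.

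(1) *What are the finitely determined functions when convexity is dropped?* Definition 1 asks for no uniformity in $u$ and no regularity of $f$. We show that, for a Schauder basis, it is nevertheless equivalent to continuity for the complete metric
$$d(x,y)=\max\{\|x-y\|,\,2^{-p(x-y)}\}.$$
Here $p(x)$ is the index of the first nonzero coordinate of $x$, and $p(0)=\infty$.

(2) *How much of the system is recorded in $FD_b(E)$?* We show that, among total systems, this algebra recognizes the Schauder bases. On the other hand, all Schauder bases of all Banach spaces produce only three algebras. For instance, any reflexive space with a basis can be mapped bijectively onto $\ell_2$ so that the finitely determined functions correspond.

The second answer involves *complete Erdős space* $\mathfrak E_c$, the set of points of $\ell_2$ whose coordinates lie in $\{0\}\cup\{1/k:k\ge1\}$. It is totally disconnected but not zero-dimensional [10]. Dijkstra and van Mill characterized it in [6]. Its countable power is a different space [7], characterized by Dijkstra [3], and nonseparable relatives appear in [8].

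The closest earlier work concerns weakly closed, line-free subgroups of Banach spaces [1]. Dobrowolski, Grabowski and Kawamura [9] showed that the nondiscrete ones in separable reflexive spaces are homeomorphic to $\mathfrak E_c$. Dijkstra and van Mill [5] found a one-dimensional example in $c$ which is not. We reduce $(E,d)$ to a subgroup of this kind, which we then have to identify with no assumption on the basis.

Section 2 contains the continuity theorem (Theorem 1) and its converse (Theorem 2). Section 3 determines $(E,d)$ up to homeomorphism (Theorem 3). Section 4 classifies the algebras (Theorem 4), and Section 5 shows that all three occur. We describe the first type by a classical property of bump functions. The other two are distinguished by a condition on $d$, for which we give no purely linear equivalent.

**Notation.** When $(e_n)$ is a Schauder basis, we renorm and rescale so that $\|e_n\|=1$ and $\|P_m-P_n\|\le1$ for all $m,n$ (*bimonotonicity*). This affects neither Definition 1 nor the topology of $d$. Boundedness of sets refers to the norm, and $\approx$ means "homeomorphic to". We write $\mathbb B$ for the countable power of a discrete space of cardinality continuum, so that $\mathbb N^{\mathbb N}\times\mathbb B\approx\mathbb B$. A space is *nowhere zero-dimensional* if no point has a base of clopen neighbourhoods.

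## 2. Finite determination and continuity

### 2.1. With a Schauder basis

**Theorem 1.** *Let $(e_n)$ be a Schauder basis of $E$. A function $f:E\to\mathbb R$ is finitely determined if and only if it is $d$-continuous.*

We use the Galvin–Prikry theorem [13]: for every Borel family of infinite subsets of $\mathbb N$, there is an infinite set $M$ such that either all or none of its infinite subsets belong to the family.

*Proof.* Since $d(R_nu,0)\to0$, continuity implies (1).

Conversely, suppose that $f$ is finitely determined and not $d$-continuous. After a translation and the addition of a constant, we have $f(0)=0$, $d(y_k,0)\to0$ and $|f(y_k)|>\varepsilon>0$ for some sequence $(y_k)$. By (1), $f(P_ny)\to f(y)$ for every $y$, so we may take the $y_k$ finitely supported. Passing to a subsequence, we may assume that they are successive blocks and that $\sum\|y_k\|<\infty$. Let $n_k$ be the last index in the support of $y_k$.

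For $S\subset\mathbb N$ put $y_S=\sum_{k\in S}y_k$ and $g(S)=f(y_S)$. Then $g(S)=\lim_m g(S\cap[1,m])$, so $g$ is Borel. Choose an infinite $M$ such that $|g|>\varepsilon$ on all its infinite subsets, or $|g|\le\varepsilon$ on all of them. The first alternative is impossible because
$$g(M\setminus[1,m])=f(R_{n_m}y_M)\longrightarrow0.$$
The second is impossible because, for $k\in M$,
$$g\big(\{k\}\cup(M\setminus[1,m])\big)=f(y_k+R_{n_m}y_M)\longrightarrow f(y_k).\qquad\square$$

*Remark 1.* A convex $d$-continuous function is bounded above on a ball of some $\ker P_n$ and on a ball of $P_n(E)$, so it is norm continuous. Thus Theorem 1 contains [2, Theorem 1].

*Remark 2.* With bounded blocks summed coordinatewise, the same proof applies to $\ell_\infty$. A function on $\ell_\infty$ is finitely determined if and only if it is continuous on bounded sets for the product of the discrete topologies.

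*Remark 3.* Condition (1) at a single point corresponds to the directional continuity of [12]. It does not give $d$-continuity at that point: consider the indicator of $\{2^{-k}e_k:k\ge1\}$ at $0$.

### 2.2. Without a Schauder basis

**Theorem 2.** *Let $(e_n,e_n^*)$ be total. If $FD_b(E)$ is linearly isometric to $C_b(M)$ for a metrizable space $M$, then $(e_n)$ is a Schauder basis of $E$.*

We use the Banach–Stone theorem and the following facts [14, 9.6–9.7]. For a Tychonoff space $X$, no point of $\beta X\setminus X$ is a $G_\delta$ in $\beta X$. A point with a countable base in $X$ also has one in $\beta X$.

*Proof.* Let $\tau$ be the topology generated by $FD_b(E)$. It is Tychonoff and translation invariant. Since $x+R_nu\to x$ in $\tau$, we have $C_b(E,\tau)=FD_b(E)$. Hence $\beta(E,\tau)\approx\beta M$, and the facts above show that $\tau$ is first countable.

Let $\Phi$ be the space of finitely determined elements of $E^*$. It contains every $e_n^*$, so
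$$|x|=\sup\{x^*(x):x^*\in\Phi,\ \|x^*\|\le1\}$$
is a norm for which each $P_n$ is bounded. For $y\ne0$, let $N(y)$ be the $|\cdot|$-distance from $y$ to $P_{p(y)-1}(E)$.

*Claim: $N$ is bounded on $U\setminus\{0\}$ for some $\tau$-open $U\ni0$.*

Otherwise there are $y_k\to0$ in $\tau$ with $N(y_k)\to\infty$. The sets $\ker P_n$ are $\tau$-open, so $p_k=p(y_k)\to\infty$. Choose a finite subset $\Phi_k$ of the unit ball of $\Phi$ such that $\max_{x^*\in\Phi_k}|x^*(w)|\ge|w|/2$ on the span of $y_k$ and $P_{p_k-1}(E)$. Define
$$f_k(x)=\mathbf 1_{\{p(x)=p_k\}}\Big(1-\max_{x^*\in\Phi_k}|x^*(x-y_k)|\Big)_+,\qquad f=\sup_kf_k .$$
Each $f_k$ is finitely determined. The function $f$ satisfies (1) at every $x\neq0$, because only finitely many $p_k$ equal $p(x)$.

If $f_k(R_nu)>0$, then $n<p_k$. Writing $u=(P_nu+y_k)+(R_nu-y_k)$, we also get $\|u\|\ge N(y_k)/2-1$. For fixed $u$ this bounds $k$, and hence $n$. Thus (1) holds at $0$ too, and $f\in FD_b(E)$. Since $f(0)=0$ and $f(y_k)=1$, this contradicts $y_k\to0$. The claim is proved; let $L$ be the bound.

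Let $v$ have infinitely many nonzero coordinates, and let $t>0$. Choose $a$ with $tR_av\in U$ and $e_{a+1}^*(v)\ne0$. For large $b$, the vector $t(P_b-P_a)v=tR_av-tR_bv$ lies in $U$. Applying $R_a$, we obtain
$$|(P_b-P_a)v|\le|R_a|\,L/t\qquad\text{for all large }b,\tag{2}$$
where $|R_a|$ is the operator norm for $|\cdot|$. Every other $v$ satisfies $R_nv=0$ for large $n$, by totality.

The uniform boundedness principle now gives $|P_bv|\le C\|v\|$ for all $b$ and $v$. If $x^*$ is in the unit ball of $\Phi$, then $x^*\circ P_b\in\Phi$ has norm at most $C$. Hence $|P_b|\le C$. Letting $b\to\infty$ in (2), one functional of $\Phi$ at a time, gives $|R_av|\le(1+C)L/t$. Therefore $|R_nv|\le(1+C)^2L/t$ for $n\ge a$. We conclude that $|R_nv|\to0$ for every $v$.

It follows that every $|\cdot|$-continuous linear functional belongs to $\Phi$. Let $J$ be the inclusion of $E$ into its $|\cdot|$-completion. The definition of $|\cdot|$ now gives $\|J^*x^*\|\ge|x^*|$ for every $x^*$ in the dual of the completion. So $J$ is onto, the two norms are equivalent, and $\|R_nv\|\to0$ for all $v$. $\square$

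## 3. The three topological types

Throughout this section, $(e_n)$ is a Schauder basis.

**Definition 2.** The basis has *type I* if $E$ contains a nonempty bounded $d$-clopen set. It has *type III* if $E$ contains a nonempty bounded $d$-closed set that is nowhere zero-dimensional for $d$. It has *type II* if neither holds.

**Theorem 3.** *Every Schauder basis has exactly one type, and the type is a topological invariant of $(E,d)$. For types I, II and III respectively,*
$$(E,d)\approx\mathbb B,\qquad (E,d)\approx\mathfrak E_c\times\mathbb B,\qquad (E,d)\approx\mathfrak E_c^{\mathbb N}\times\mathbb B .$$

The proof requires several lemmas. Put
$$G=\{x\in E:e_n^*(x)\in2^{-n}\mathbb Z\ \ \forall n\},\qquad K=\{x\in E:0\le e_n^*(x)<2^{-n}\ \ \forall n\}.$$
Two points of $G$ at norm distance less than $2^{-n}$ share their first $n$ coordinates. So $d$ induces the norm topology on the closed subgroup $G$. Balls and diameters in $G$ refer to the norm.

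**Lemma 1.** $(E,d)\approx G\times\mathbb B$.

*Proof.* Rounding coordinates down writes each $x$ uniquely as $g(x)+k(x)$ with $g(x)\in G$ and $k(x)\in K$. If $P_nx=P_ny$, then $d(k(x),k(y))\le2^{-n}$. Hence $k$ and $g$ are $d$-continuous, and $(K,d)\approx\mathbb B$. Addition is $d$-continuous as well. $\square$

A *C-set* of $G$ is an intersection of clopen sets, and $\operatorname{hull}(A)$ denotes the smallest C-set containing $A$. Thus $w\in\operatorname{hull}(A)$ exactly when every clopen neighbourhood of $w$ meets $A$.

The *cylinders* $\{y\in G:P_ny=P_nx\}$ are clopen, and the complement of a closed ball is a union of cylinders. So closed balls are C-sets, and taking hulls does not increase diameters. In particular, $G$ is *almost zero-dimensional*: each point has a neighbourhood base of C-sets.

**Definition 3.** The group $G$ is *fragmented* if some closed ball $B$ of positive radius about $0$ has the following property. For every nonempty $A\subset B$ and every $\delta>0$, there is a clopen $O\subset G$ with $O\cap A\ne\emptyset$ and $\operatorname{diam}(O\cap A)\le\delta$.

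### 3.1. The fragmented case

We use the characterization in [6, Theorem 3.1]. A nonempty separable metrizable space $X$ is homeomorphic to $\mathfrak E_c$ if both of the following hold:

- each point has a neighbourhood containing no nonempty clopen subset of $X$;
- there is a coarser zero-dimensional separable metrizable topology $\mathcal W$ such that each point of $X$ has a neighbourhood base of sets that are closed and completely metrizable for $\mathcal W$.

**Proposition 1.** *If $G$ is fragmented and not zero-dimensional, then $G\approx\mathfrak E_c$.*

*Proof.* Some ball about $0$ contains no clopen neighbourhood of $0$. By translation, the diameters of nonempty clopen sets are bounded below. This gives the first condition.

Cover $G$ by the interiors of countably many translates of $B$, and call these translates *pieces of order $0$*. Given a piece $A$ of order $n-1$, choose clopen sets $O_\alpha$ by transfinite recursion, until $A$ is covered, so that
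$$A_\alpha=A\cap O_\alpha\setminus\bigcup_{\beta<\alpha}O_\beta$$
is nonempty and has diameter at most $1/n$. By second countability the recursion stops at a countable ordinal. The sets $A_\alpha$ are the pieces of order $n$ belonging to $A$.

Let $\mathcal O$ consist of all the clopen sets used, together with the cylinders. Their indicators define a continuous injection $j:G\to Q=\{0,1\}^{\mathcal O}$. Let $\mathcal W$ be the induced topology. Closed balls and pieces are $\mathcal W$-closed. Write $\overline A$ for the closure of $j(A)$ in $Q$, and $\widehat O$ for the coordinate set of $Q$ corresponding to $O\in\mathcal O$.

For a piece $A$, the closed sets $Q_\alpha=\widehat O_\alpha\setminus\bigcup_{\beta<\alpha}\widehat O_\beta$ are disjoint, have open union, and contain $\overline{A_\alpha}$. Hence $H_A=\bigcup_\alpha\overline{A_\alpha}$ has an $F_\sigma$ complement. For each piece $B'$ of order $0$,
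$$j(B')=\overline{B'}\setminus\bigcup_A(\overline A\setminus H_A),$$
where the union runs over all pieces. The inclusion $\subset$ holds because pieces are $\mathcal W$-closed. A point of the right side lies in the closures of a decreasing sequence of pieces of $B'$ with diameters tending to $0$. These pieces shrink to some $x\in B'$, and the point is $j(x)$ by continuity.

Thus $j(B')$ is a $G_\delta$ in $Q$. The closed balls contained in $B'$ are therefore completely metrizable for $\mathcal W$, which gives the second condition. $\square$

### 3.2. The non-fragmented case

We begin with a way to recognize $\mathfrak E_c^{\mathbb N}\times\mathbb N^{\mathbb N}$. It is an elementary statement in the spirit of the characterizations in [3, 6].

Let $\mathcal T$ be a countable rooted tree without terminal nodes. Give it labels $t(s)\in[0,\infty)^{\mathbb N}$ that are coordinatewise nondecreasing along branches. For a branch $b$ put $t_i(b)=\sup_mt_i(b|m)$. Let $X(\mathcal T)$ be the set of branches with all $t_i(b)$ finite. Its topology is generated by the usual topology on branches and the functions $t_i$.

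Call $\mathcal T$ *rich* if, for each node $s$ and each nonempty open $U\subset[0,\infty)^{\mathbb N}$, infinitely many children of $s$ have a descendant $s'$ with $t(s')-t(s)\in U$.

**Lemma 2.** *If $\mathcal T$ is rich, then $X(\mathcal T)\approx\mathfrak E_c^{\mathbb N}\times\mathbb N^{\mathbb N}$.*

*Proof.* List a countable base $(U_j)$ of nonempty open sets, repeating each infinitely often. Given $s$, choose distinct children $s_j$ and descendants $s_j'$ of them with $t(s_j')-t(s)\in U_j$. Replace each child $s_j$ by all its descendants at the depth of $s'_j$. Doing this recursively from the root does not change $X(\mathcal T)$. So we may assume that the increments from any node to its children enter each nonempty open set infinitely often.

Given two such trees, match their children by a back-and-forth argument. This yields an isomorphism $\phi$ under which corresponding increments at depth $m$ differ by at most $2^{-m}$ in the first $m$ coordinates. Then $t_i(b|m)-t_i'(\phi b|m)$ converges uniformly in $b$ to a real function, continuous for the usual topology on branches. Hence $\phi$ induces a homeomorphism $X(\mathcal T)\to X(\mathcal T')$.

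It remains to exhibit one example. A standard model of $\mathfrak E_c$ is the summable ideal $\{\epsilon\in\{0,1\}^{\mathbb N}:\sum\epsilon_k/k<\infty\}$, with the topology generated by the coordinates and the sum; see [6]. Enumerate $\mathbb N^2$ as $(i_m,k_m)$. In the tree of finite sequences from $\{0,1\}\times\mathbb N$, let a first digit $1$ at depth $m$ add $1/k_m$ to $t_{i_m}$. This tree is rich and gives $\mathfrak E_c^{\mathbb N}\times\mathbb N^{\mathbb N}$. $\square$

To represent $G\times\mathbb N^{\mathbb N}$ by a rich tree, we need to move through $G$ at a prescribed speed, using only distant coordinates.

**Lemma 3.** *Let $T\subset G$ and $\varepsilon>0$. One can assign to each $w\in\operatorname{hull}(T)$ an ordinal, its rank, and a set $A(T,\varepsilon,w)\subset\operatorname{hull}(T)$ of diameter at most $\varepsilon$ whose hull contains $w$. This set is $\{w\}$ if $w\in T$, and otherwise consists of points of smaller rank than $w$.*

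*Proof.* Put $T^0=T$. For $\alpha>0$, let $T^\alpha$ be the union of the hulls of all subsets of $\bigcup_{\beta<\alpha}T^\beta$ of diameter at most $\varepsilon$. These sets increase and stabilize at some $W\subset\operatorname{hull}(T)$.

The set $W$ is closed and meets each closed ball of radius $\varepsilon/2$ in a C-set. Dijkstra and Lipham [4] proved that, in an almost zero-dimensional separable metrizable space, a closed set that is a countable union of C-sets is a C-set. Hence $W=\operatorname{hull}(T)$. Take the rank of $w$ to be the least $\alpha$ with $w\in T^\alpha$. $\square$

**Definition 4.** Let $\Lambda$ be $\{1\}$ or $\mathbb N$. A *command* is a pair $(\theta,n)$, where $\theta\in[0,\infty)^\Lambda$ is finitely supported and $n\ge0$ is an integer. The command $(0,0)$ is *idle*. A *play* $z$ is a finite or infinite sequence of commands, and $\sigma(z)$ is the sum of its $\theta$'s.

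A *controller* assigns to each nonempty finite play, with last command $(\theta,n)$, a finitely supported *reply* $v\in G$. We require $P_nv=0$, and $v=0$ if $\theta=0$. The *position* $y(z)$ is the sum of the replies made during the finite play $z$.

For an infinite play $z$ with all $\sigma_i(z)$ finite, let $\mathcal U(z,N,\eta)$ consist of the finite plays $z'$ that extend $z|N$ and satisfy $\sigma_i(z')\le\sigma_i(z)+\eta$ for $i\in\Lambda$, $i\le N$. A function on finite plays is *stable* if, for every such $z$, its oscillation on $\mathcal U(z,N,\eta)$ tends to $0$ as $N\to\infty$ and $\eta\downarrow0$. Each $\sigma_i$ is stable. Sums and uniform limits of stable functions are stable.

**Lemma 4.** *Suppose that $G$ is not fragmented, and let $\varepsilon>0$. There are $\delta>0$ and a controller with $\Lambda=\{1\}$ whose position $y$ is stable, is bounded by $\varepsilon$, and satisfies $\|y(z')-y(z)\|\ge\delta$ whenever $z'$ extends $z$ and $\sigma(z')-\sigma(z)\ge1$.*

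*Proof.* There are $\delta>0$ and a nonempty set $F$ in the ball of radius $\varepsilon/3$ such that every clopen set meeting $F$ meets it in a set of diameter greater than $4\delta$. Each $w\in F$ then lies in the hull of $F_w=\{w'\in F:\|w'-w\|>2\delta\}$.

The controller stores a point $w$, the total amount $\Theta$ received so far, sets $T_0,T_1,\dots$, and deadlines $s_0>s_1>\cdots$ decreasing to $\Theta$. To *renew from level $k$* is to make the following assignments for $j=k,k+1,\dots$ in turn:
$$\begin{aligned}&T_0=F_w, &&s_0=\Theta+\tfrac14 &&(j=0),\\ &T_j=A(T_{j-1},2^{-j},w), &&s_j=\tfrac12(\Theta+s_{j-1}) &&(j\ge1).\end{aligned}$$
Start with $w\in F$ and $\Theta=0$, and renew from level $0$.

The $m$-th command $(\theta,n)$ is executed in $\lceil4\theta\rceil$ moves, each as follows.

1. Add $\theta/\lceil4\theta\rceil$ to $\Theta$, and let $k$ be least with $s_k\le\Theta$.
2. Take $n'\ge n$ beyond the supports of all earlier outputs. Choose $w'\in T_k$ with $P_{n'}w'=P_{n'}w$, taking $w'=w$ if $w\in T_k$.
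3. Output a truncation $P_{n''}(w'-w)$. The tails discarded during the $m$-th command must have total norm at most $\delta2^{-m}$.
4. Replace $w$ by $w'$ and renew from level $k$.

The reply is the sum of these outputs. The hulls of the $T_j$ always decrease with $j$ and contain $w$, so the moves are possible. Since $w$ stays in $\operatorname{hull}(F)$, we have $\|y\|\le2\varepsilon/3+\delta\le\varepsilon$.

While $\Theta$ increases by $1$, there are at least two renewals from level $0$. Between consecutive ones, $w$ moves by more than $2\delta$. The outputs are successive blocks, so bimonotonicity gives the required lower bound.

For stability it suffices to consider $w$, because the discarded tails are uniformly summable. Let $z$ be an infinite play with $\sigma(z)<\infty$.

*Case 1: there are finitely many renewals from each level.* Fix $j\ge1$, and take $N$ after the last renewal from a level at most $j+1$. Then $\sigma(z)\le s_{j+1}<s_j$. For small $\eta$, no play in $\mathcal U(z,N,\eta)$ reaches $s_j$. So $w$ stays in $\operatorname{hull}(T_j)$, which has diameter at most $2^{-j}$.

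*Case 2: there is a least level $k$ with infinitely many renewals.* Here $k\ge1$, since $\sigma(z)<\infty$. Eventually $T_{k-1}$ and $s_{k-1}$ are fixed. The rank of $w$ relative to $T_{k-1}$ then decreases from one renewal at level $k$ to the next, until $w\in T_{k-1}$. So for large $N$, after round $N$ we have $w\in T_{k-1}$ and $T_k=\{w\}$. Also $\sigma(z)=s_{k-1}$, since $s_{k-1}-\Theta$ is at least halved between these renewals.

In a play of $\mathcal U(z,N,\eta)$, the point $w$ does not move after round $N$ while $\Theta<s_{k-1}$. For small $\eta$, a move reaching $s_{k-1}$ renews from level $k-1$ and also leaves $w$ fixed. After that move, $s_j-\Theta\ge\kappa2^{-j}$ for all $j\ge k$, where $\kappa>0$ depends neither on the play nor on small $\eta$. If $\eta<\kappa2^{-j}$, then $s_j$ is never reached, and $w$ moves by at most $2^{-j}$. $\square$

We shall use the following device twice. Let $\rho(j,l)\ge0$ be defined for integers $0\le j\le l$. Suppose that $\rho(j,j)=0$, that $\rho$ is nondecreasing with the interval $[j,l]$, and that $\rho(j,l)\le\rho(j,n)+\rho(n,l)$ for $j\le n\le l$. For $\gamma>0$ put
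$$V_\gamma[\rho](m)=\max_{0\le j_0\le\dots\le j_q\le m}\ \sum_{r<q}\big(\rho(j_r,j_{r+1})-\gamma\big)_+ .$$
For $n\le m$ we then have
$$\begin{aligned}V_\gamma[\rho](m)-V_\gamma[\rho](n)&\ge\rho(n,m)-\gamma,\\ V_\gamma[\rho](m)-V_\gamma[\rho](n)&\le\rho(n,m)\quad\text{if }\rho(n,m)\le\gamma.\end{aligned}\tag{3}$$
The first inequality follows by appending the interval $[n,m]$. For the second, intervals after $n$ contribute nothing and at most one interval straddles $n$.

**Lemma 5.** *If $G$ is not fragmented, there are numbers $\delta_k>0$ and a controller with $\Lambda=\mathbb N$ and stable position $y$ such that*
$$\|y(z')-y(z)\|\ge\delta_k/4$$
*whenever $z$ has length at least $k$, $z'$ extends $z$, and $\sigma_i(z')-\sigma_i(z)\ge1/k$ for some $i\le k$.*

*Proof.* Choose controllers from Lemma 4 successively, with constants $\varepsilon_k,\delta_k$ satisfying $\sum_{l>k}\varepsilon_l\le\delta_k/8$. In round $m$, with command $(\theta,n)$, let controllers $1,\dots,m$ act in this order. Each is given an integer that is at least $n$ and lies beyond all earlier outputs. Our reply is the sum of their replies.

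Let $g^k_m$ be the sum of the positions of controllers $1,\dots,k-1$ after round $m$. Put
$$\psi_k=\frac8{\delta_k}V_{\delta_k/8}[\rho^k],\qquad\rho^k(j,l)=\|g^k_l-g^k_j\| .$$
In round $m\ge k$, controller $k$ receives the amount
$$k\sum_{i\le k}\theta_i+\psi_k(m)-\psi_k(m-1).$$
By induction on $k$, all these amounts vanish when $\theta=0$.

If $g^k$ is stable, then so is $\psi_k$, by (3). The total amount received by controller $k$ is then stable. Thus an infinite play with all $\sigma_i$ finite induces a play of finite total for controller $k$, and sufficiently small sets $\mathcal U$ for the former are carried into any prescribed set $\mathcal U$ for the latter. By Lemma 4, $g^{k+1}$ is stable. Our position $y$ is the uniform limit of the $g^k$, so it is stable.

Let $z,z'$ be as in the statement, of lengths $a$ and $m$, and write $y_l=y(z'|l)$. Let $l\in(a,m]$ be the first round by which controller $k$ has received a total of at least $1$ since round $a$. Then $\psi_k(l-1)-\psi_k(a)<1$, so (3) gives $\|g^k_{l-1}-g^k_a\|<\delta_k/4$.

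Both $g^k_l-g^k_{l-1}$ and $y_l-y_a$ are projections of $y_m-y_a$ onto intervals of coordinates. If the first has norm at least $\delta_k/4$, we are done. Otherwise
$$\|y_l-y_a\|\ge\delta_k-\frac{\delta_k}2-2\sum_{j>k}\varepsilon_j\ge\frac{\delta_k}4 .\qquad\square$$

**Proposition 2.** *If $G$ is not fragmented, then $G\times\mathbb N^{\mathbb N}\approx\mathfrak E_c^{\mathbb N}\times\mathbb N^{\mathbb N}$.*

We shall read a vector block by block. A block that coincides with the controller's reply will raise exactly one label. Other blocks may cancel the controller's motion, and when this happens too much we delete the corresponding commands.

*Proof.* Fix the controller of Lemma 5. Let $(\theta^\nu)_{\nu\in\mathbb N}$ list the vectors having one positive rational coordinate and all others zero, each infinitely often.

*Step 1: the tree.* A node of depth $m$ records its ancestors and carries:

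- an integer $n_m$ and a vector $x_m\in P_{n_m}(G)$;
- a play $z_m$ of length $m$;
- a set of times $S_m\subset\{0,\dots,m\}$;
- numbers $D_m\le D_m^+$.

At the root, $S_0=\{0\}$, the play is empty, and the other data are zero.

Consider a node of depth $m-1$ and a digit $\nu\in\mathbb N$. Let $v$ be the reply when $(\theta^\nu,n_{m-1})$ is appended to $z_{m-1}$. Let $n_m>n_{m-1}$ be least with $P_{n_m}v=v$. There is one child with digit $\nu$ for each $x_m\in P_{n_m}(G)$ satisfying $P_{n_{m-1}}x_m=x_{m-1}$.

If $x_m=x_{m-1}+v$, the step is *guided*. We obtain $z_m$ by appending that command, and we put $D_m=D_m^+=D_{m-1}$ and $S_m=S_{m-1}\cup\{m\}$.

Otherwise put $D_m^+=D_{m-1}+\|x_m-x_{m-1}\|$, and look for $a\in S_{m-1}$ with
$$D_m^+-D_a>2\|x_m-x_a\|.\tag{4}$$
If there is none, append an idle command and put $D_m=D_m^+$ and $S_m=S_{m-1}\cup\{m\}$. If there is one, take the least and *erase back to $a$*. This means that $z_m$ is $z_a$ followed by $m-a$ idle commands, and that
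$$D_m=D_a+\|x_m-x_a\|,\qquad S_m=(S_{m-1}\cap[0,a])\cup\{m\}.$$
The times in $S_{m-1}\setminus S_m$ are said to be *erased* at step $m$.

Branches correspond to pairs consisting of a formal sequence $x\in\prod_n2^{-n}\mathbb Z$ and a sequence of digits. The correspondence is a homeomorphism for the product of the discrete topologies, and $x_m=P_{n_m}x$. We shall choose labels for which the tree is rich and $X(\mathcal T)=G\times\mathbb N^{\mathbb N}$ as topological spaces.

*Step 2: estimates along a branch.* Put $u_m=x_m-y(z_m)$. Induction on $m$ shows that, for $a\in S_m$, we have $S_a=S_m\cap[0,a]$, the play $z_m$ extends $z_a$, and
$$\|u_m-u_a\|\le D_m-D_a\le2\|x_m-x_a\|.\tag{5}$$
The last inequality uses bimonotonicity and the minimal choice in (4).

If step $m$ erases back to $a$, and $m$ is later erased at step $m'$, then
$$D_{m'}^+-D_m>\|x_m-x_a\|>0.\tag{6}$$
To see this, put $r=\|x_m-x_a\|$. By (4) and (5), $2r<D_m^+-D_a\le3r$. So $r>0$ and $D_m<D_m^+-r$. Step $m'$ erases back to some $a'\in S_a$. We have $D_m-D_{a'}\le2\|x_m-x_{a'}\|-r$, by definition if $a'=a$ and by minimality of $a$ if $a'<a$. Comparing with (4) at step $m'$ gives (6).

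For $k\le m$ define the maximal rises
$$\rho_0(k,m)=\max_{k\le j<l\le m}(D_l^+-D_j)_+,\qquad \rho_i(k,m)=\max_{k\le j\le l\le m}\big(\sigma_i(z_l)-\sigma_i(z_j)\big)\quad(i\ge1).$$
They are understood to be $0$ when $k\ge m$, and $\rho_i(k,\infty)$ is the supremum over $m$. Each $\rho_i$ satisfies the assumptions preceding (3). We claim that
$$\rho_0(n,m)\le6\|x_m-x_n\|,\tag{7}$$
$$\rho_i(n,m)<1/k\quad\text{if }1\le i\le k\le n\text{ and }\|x_m-x_n\|<\delta_k/12.\tag{8}$$

Fix $n\le j<l\le m$ and put $r=\|x_m-x_n\|$. Let $j_0=j$, and let $j_{q+1}$ be the step at which $j_q$ is erased, as long as this happens by step $l$. By (5), $D_h^+\le D_{j_q}+3r$ for all $h\in(j_q,l]$ up to and including $j_{q+1}$. Step $j_{q+1}$ erases back to some $a\in S_j$, so
$$D_{j_{q+1}}\le\tfrac12\big(D_a+D^+_{j_{q+1}}\big)\le\tfrac12\big(D_j+D_{j_q}+3r\big).$$
By induction $D_{j_q}\le D_j+3r$. Hence $D_l^+\le D_j+6r$, which proves (7).

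For (8), let $j'$ be the least element of $S_l$ with $j'\ge j$. Either $j'=j$, or step $j'$ erased back to an element of $S_j$. In both cases $\sigma(z_{j'})\le\sigma(z_j)$. By (5), $z_l$ extends $z_{j'}$ and $\|y(z_l)-y(z_{j'})\|\le3r$. Lemma 5 now gives (8).

*Step 3: the labels.* Put
$$\alpha_i(m)=\sum_{k\ge0}2^{-k}\rho_i(k,m)\quad(i\ge0),\qquad t_i=\alpha_i+\alpha_0+V_{1/i}[\rho_0]\quad(i\ge1).$$
These are nondecreasing along branches.

Consider a guided step whose command has the value $q$ in coordinate $i$. It changes no $\rho_j$ with $j\ne i$, and so it changes only the label $t_i$. The increase of $t_i$ is a continuous function of $q$ that vanishes at $0$ and tends to infinity. Finite sequences of guided steps therefore give a dense set of increments. Since each $\theta^\nu$ is listed infinitely often, the tree is rich.

*Step 4: the $t_i$ are finite and continuous on $G\times\mathbb N^{\mathbb N}$.* Subadditivity gives $\alpha_i(m)-\alpha_i(n)\le2\rho_i(n,m)$. Together with (3), (7) and (8), this shows that $t_i(m)-t_i(n)$ is small whenever $n$ is large and $\|x_m-x_n\|$ is small, uniformly over all branches.

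Let $x,x'\in G$ have branches that agree up to depth $k$. For $m\ge k$,
$$\|x'_m-x'_k\|\le\|x'-x\|+\|R_{n_k}x\|.$$
Finiteness and continuity follow.

*Step 5: a branch with all $t_i$ finite has $x\in G$.* For such a branch, all $\rho_i(0,\infty)$ are finite. The first inequality in (3) gives $\rho_0(n,\infty)\to0$.

Call a time *permanent* if it is never erased. The time $0$ is permanent. Suppose that $a$ is the last permanent time. Then there are steps $m_1<m_2<\cdots$ erasing back to $a$, with $m_j$ erased at step $m_{j+1}$. By (6), $\rho_0(m_j,m_{j+1})\ge\|x_{m_1}-x_a\|>0$ for all $j$, a contradiction. So there are infinitely many permanent times.

For permanent $a$, the plays $z_a$ extend one another. They define an infinite play $z$ with $\sigma_i(z)\le\rho_i(0,\infty)<\infty$. By stability, $y(z_a)$ converges along the permanent times. The numbers $D_a$ are nondecreasing and bounded along these times, so $u_a$ converges by (5). Hence $x_a$ converges, and $x\in G$.

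*Step 6: the map $b\mapsto x$ is continuous from $X(\mathcal T)$ to $G$.* Fix $b\in X(\mathcal T)$ and $\varepsilon>0$, and let $z$ be the play from Step 5. Choose $N_0,\eta_0$ such that $y$ oscillates by at most $\varepsilon$ on $\mathcal U(z,N_0,\eta_0)$. For each permanent $a<N_0$, make the same choice for the play $z_a$ followed by idle commands forever. Let $N$ be the largest of these finitely many integers. Let $0<\eta\le\varepsilon$ be smaller than all the corresponding tolerances.

By (7) and (8), there is a permanent $m_0\ge N$ with $\rho_i(m_0,\infty)<\eta/2$ for $0\le i\le N$. Denote the data of another branch $b'$ by primes. If $b'$ agrees with $b$ up to depth $n\ge m_0$, then
$$2^{-m_0}\big(\rho_i'(m_0,\infty)-\rho_i(m_0,n)\big)\le t_i(b')-t_i(b|n),$$
where $t_1$ is used on the right when $i=0$. So $b$ has a neighbourhood in $X(\mathcal T)$ whose members agree with $b$ up to depth $m_0$ and satisfy
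$$\rho'_i(m_0,\infty)\le\eta\qquad(0\le i\le N).\tag{9}$$

Take $b'$ in this neighbourhood. Along $b'$, let $m_{j+1}$ be the step at which $m_j$ is erased, if there is one. Each $z'_{m_j}$ consists of some $z_a$, with $a\in S_{m_0}$, followed by idle commands. These times $a$ are permanent for $b$.

As long as $m_j$ is not erased, (9) places $z'_{m_j}$ and its extensions $z'_m$ in one of the chosen sets $\mathcal U$. By (5) and (9),
$$\|x'_m-x'_{m_j}\|\le\varepsilon+\eta\le2\varepsilon .$$
The step $m_{j+1}$ itself moves $x'$ by at most $\eta$, again by (9). Moreover, if $j\ge1$ and $m_{j+1}$ exists, then (6) gives $\|x'_{m_j}-x_{m_0}\|\le\eta$.

For any $m\ge m_0$, apply these estimates to the last two of the times $m_j$ that do not exceed $m$ (or to $m_0$ alone, if it is the only one). We get $\|x'_m-x_{m_0}\|\le6\varepsilon$. The same holds for $b$, so $\|x'-x\|\le12\varepsilon$.

Steps 4–6 identify $X(\mathcal T)$ with $G\times\mathbb N^{\mathbb N}$, and Lemma 2 completes the proof. $\square$

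*Proof of Theorem 3.* Translations and nonzero dilations are homeomorphisms of $(E,d)$, and each $\ker P_n$ is clopen. If $Y$ is bounded and $y\in Y$, the sets $\lambda\big((Y-y)\cap\ker P_n\big)$ have arbitrarily small $d$-diameter. Hence type I means that $(E,d)$ is zero-dimensional. Likewise, type III means that every nonempty open set contains a nonempty closed, nowhere zero-dimensional set. These properties are topological and mutually exclusive.

If $G$ is not fragmented, Lemma 1 and Proposition 2 give $(E,d)\approx\mathfrak E_c^{\mathbb N}\times\mathbb B$. Each nonempty open subset of this space contains a closed copy of $\mathfrak E_c$, so the type is III.

Suppose that $G$ is fragmented. We exclude type III using the invariant of [7]. Let $Y$ be a nonempty closed subset of $B\times K$. Apply Definition 3 to projections on $B$, and use cylinders in $K$. This gives a decreasing sequence of nonempty relatively clopen subsets of $Y$ with diameters tending to $0$. By completeness they form a neighbourhood base at a point of $Y$. Since $B\times K$ has nonempty interior, the type is not III.

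If $G$ is moreover zero-dimensional, then $G\times\mathbb N^{\mathbb N}\approx\mathbb N^{\mathbb N}$ by the Alexandrov–Urysohn theorem [15, 7.7]. So $(E,d)\approx\mathbb B$, and the type is I. Otherwise the type is II, and Proposition 1 gives $(E,d)\approx\mathfrak E_c\times\mathbb B$. $\square$

## 4. Application to the algebras $FD_b(E)$

We equip $c_0$ and $\ell_2$ with their usual bases, and $L_1=L_1[0,1]$ with the Haar basis.

**Theorem 4.** *For a total biorthogonal system in a real Banach space $E$, the following are equivalent.*

(a) *$(e_n)$ is a Schauder basis of $E$.*

(b) *There is a bijection $\Psi$ from one of $c_0$, $\ell_2$, $L_1$ onto $E$ such that a function $f:E\to\mathbb R$ is finitely determined exactly when $f\circ\Psi$ is.*

(c) *$FD_b(E)$ is isometrically isomorphic, as an algebra, to $FD_b(c_0)$, $FD_b(\ell_2)$ or $FD_b(L_1)$.*

(d) *$FD_b(E)$ is linearly isometric to $C_b(M)$ for some metrizable space $M$.*

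*No two of the three algebras in* (c) *are linearly isometric.*

*Proof.* Section 5 shows that the three bases have types I, II and III respectively. So (a) implies (b) by Theorems 1 and 3. Composition with $\Psi$ gives (c). Theorem 1 shows that (c) implies (d), and Theorem 2 that (d) implies (a).

By the facts quoted in Section 2.2, a metrizable space $M$ is the set of $G_\delta$ points of $\beta M$. It is therefore determined by the isometry class of $C_b(M)$. The last assertion now follows from Theorem 3. $\square$

*Remark 4.* If the system is not total, put $Z=\bigcap_n\ker e_n^*$. By (1), finitely determined functions are constant on cosets of $Z$. So $FD_b(E)=FD_b(E/Z)$, and Theorem 4 applies to the quotient.

The first algebra corresponds to a classical property. A *bump* is a nonzero function with bounded support. It *locally depends on finitely many coordinates* if, on a norm neighbourhood of each point, it is a function of $P_nx$ for some $n$.

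**Corollary 1.** *For a Schauder basis, $FD_b(E)$ is linearly isometric to $FD_b(c_0)$ if and only if $E$ has a norm continuous bump that locally depends on finitely many coordinates.*

*Proof.* Such a bump $h$ is locally constant for $d$. So $\{h\ne0\}$ is a nonempty bounded clopen set, and the type is I.

Conversely, for type I there is a nonempty bounded clopen set $A\subset G$. Let $g$ be the rounding map of Lemma 1, and let $\mu$ be the product of the normalized Lebesgue measures on $K$. Put
$$h(x)=\int_K\mathbf 1_A\big(g(x+k)\big)\,d\mu(k).$$
Then $h$ has bounded support and equals $\mathbf 1_A$ on $G$.

Fix $x_0$. The set $C=\{w\in G:|e_j^*(w-x_0)|\le2^{1-j}\ \forall j\}$ is compact. So for some $n$, the function $\mathbf 1_A$ is constant on each ball of $G$ of radius $2^{2-n}$ centred in $C$. If $\|x-x_0\|\le2^{-n}$ and $k\in K$, the vector $P_ng(x+k)+R_ng(x_0)$ belongs to $C$ and lies within $3\cdot2^{-n}$ of $g(x+k)$. It may therefore replace $g(x+k)$ in the integral. The resulting expression is a continuous function of $P_nx$. $\square$

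By a theorem of Fabian and Zizler [11], such a bump forces the span of the $e_n^*$ to be dense in $E^*$. Thus the summing basis of $c_0$ does not have type I. The algebra depends on the basis as well as on the space.

## 5. Examples

*Example 1.* The usual basis of $c_0$ has type I.

*Proof.* The closed unit ball is $d$-closed. Given $x$ in it, choose $n$ with $\|R_nx\|\le1/2$. Every $y$ with $P_ny=P_nx$ and $\|y-x\|\le1/2$ is then in the ball. So the ball is $d$-open. $\square$

*Example 2.* Every boundedly complete basis has type II. This includes the usual basis of $\ell_p$ for $1\le p<\infty$, and every basis of a reflexive space.

*Proof.* Closed balls of $G$ are compact for coordinatewise convergence. Let $A\subset G$ be nonempty and bounded, and let $\delta>0$. The coordinatewise closed sets $\{\|R_nx\|\le\delta\}$ cover the coordinatewise closure of $A$. By Baire's theorem, some cylinder meets $A$ in a nonempty subset of one of them. A sufficiently long subcylinder then meets $A$ in a nonempty set of diameter at most $2\delta$. So $G$ is fragmented.

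To exclude type I we follow Erdős [10]. Suppose that $O\subset G$ is a bounded clopen set containing $x^0=0$. Define $x^n=x^{n-1}+k_n2^{-n}e_n$, where $k_n\ge0$ is the largest integer for which this vector lies in $O$. By bounded completeness, $x^n$ converges to a point of $O$. The points $x^n+2^{-n}e_n$ lie outside $O$ and have the same limit, a contradiction. $\square$

*Example 3.* The Haar basis of $L_1$ has type III.

*Proof.* Let $Y$ be the set of probability densities, which is bounded and $d$-closed. We show that every nonempty relatively clopen $O\subset Y$ has $L_1$-diameter at least $1-e^{-1/8}$.

The dyadic conditional expectations of a density converge to it for $d$. So $O$ contains a density $f_m$ that is constant on dyadic intervals of length $2^{-m}$. Let $(r_k)$ be the Rademacher functions. For $k>m$ put $f_k=f_{k-1}(1+a_kr_k)$, where $a_k$ is the largest nonnegative multiple of $2^{-k}$ such that
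$$f_k\in O\qquad\text{and}\qquad\sum_{m<j\le k}a_j^2\le1 .$$
The product $\Pi=\prod_{k>m}(1+a_kr_k)$ converges in $L_2$. Hence $f_k$ converges for $d$ to $f_m\Pi$, which lies in $O$.

We must have $\sum a_k^2=1$. Otherwise, for large $k$, replacing $a_k$ by $a_k+2^{-k}$ would respect the second constraint. It would also give a density close enough to $f_m\Pi$ to lie in $O$, contrary to maximality.

Finally, use independence and the inequality $\frac12(\sqrt{1+a}+\sqrt{1-a})\le1-a^2/8$ for $0\le a\le1$. They give
$$\|f_m\Pi-f_m\|_1=\int|\Pi-1|\ge1-\int\sqrt\Pi\ge1-e^{-1/8}.\qquad\square$$

In particular, the weakly closed, line-free subgroup $G$ of $L_1$ is neither zero-dimensional nor homeomorphic to $\mathfrak E_c$. The phenomenon found in $c$ by Dijkstra and van Mill [5] therefore occurs in a space containing no copy of $c_0$.
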